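# A SHORT PROOF OF A CORRECTED LIMIT THEOREM FOR BINNED CONDITIONAL QUANTILES OF DISCRETE DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* De Gooijer and Yuan (2011, Thm. 3) state normal, two-piece normal, and Bernoulli limits for a binned kernel estimator of a conditional quantile of discrete data. That theorem is false as printed, since its normalization $\sqrt{nh}$ is incompatible with a discrete covariate. We correct all three parts and derive them together from one exact identity and one use of the Central Limit Theorem. We assume a jittered response with no gaps in its support, interpolation at bin midpoints, a bounded nonnegative kernel subject to mild conditions, a bandwidth $h=o(n^{-1/5})$, and a vanishing binwidth. The rate is $\sqrt n$ for a discrete covariate. The printed normal limit, including its variance, holds for a smoothly distributed or jittered covariate when $nh\to\infty$. At a plateau of the distribution function a further condition on the binwidth is needed, and we show it to be necessary and sufficient.

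*Key words and phrases:* Binning, conditional quantile, discrete data, jittering, two-piece normal distribution.

## 1. Introduction

Quantiles of a count are often wanted at each level of a discrete covariate, for instance quartiles of days in hospital at each grade of illness. For large samples, De Gooijer and Yuan (2011), henceforth DY, proposed to bin the response, smooth over the covariate with a kernel, and invert the interpolated cumulative distribution function (CDF). Their main result, Theorem 3, describes the limit law of this estimator and underlies their large-sample confidence intervals.

Several neighbouring problems are well understood. Machado and Santos Silva (2005) made counts continuous by jittering. Ma, Genton, and Parzen (2011) obtained normal and two-piece normal limits for unconditional mid-quantiles, and Geraci and Farcomeni (2019) developed a regression version of mid-quantiles. Chen et al. (to appear) study other interpolated quantiles. Delgado and Mora (1995) treated nonparametric regression with discrete regressors, where the rate is $\sqrt n$. Nagler (2017) showed that a bandwidth enters the variance of a density estimator once a discrete variable is jittered.

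For the binned estimator, the only argument we know is that of DY. It first replaces the binned CDF by an unbinned one. This step rests on the proof of their Theorem 1, and through it on the error analysis of González-Manteiga, Sánchez-Sellero, and Wand (1996), with three derivatives of the kernel and a rate for the binwidth. Moments are then computed separately on and off the plateaus of the CDF. The rounded estimator requires a further consistency argument.

The printed theorem cannot be proved, because it is false (Proposition 1). We therefore prove a corrected theorem, and do so without any of the steps just listed. The binned and interpolated CDF at $y$ is *exactly* an average of the empirical CDF over a random point with mean $y$. The CDF of a jittered count is piecewise linear, so this averaging creates no bias except at a corner. All the limit laws then come from one formula.

The ingredients are not new. The averaging property of linear binning is known from actuarial discretization (Gerber (1982)) and from the Cramér projection in reinforcement learning (Rowland et al. (2018)). Turning an event about a quantile into an event about a sum is classical (Serfling (1980, Sec. 2.3.3)), and DY use it too. Our contribution is to combine the two, so that the unbinned estimator never has to be analysed, and to identify the correct statement.

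Section 2 gives the binning identity, and Section 3 defines the estimators. Section 4 contains the counterexample and the limit theorem, and Section 5 concludes. All proofs are in the Appendix.

## 2. Binning

Let $Z_1,\ldots,Z_n$ carry weights $w_i\ge 0$ with sum one, and let $\delta>0$ be the binwidth. Linear binning (Jones and Lotwick (1983)) divides each weight between the two nearest points of the grid $g_j=j\delta$. The mass accumulated up to $g_\ell$ is
$$
S_\ell=\sum_{i=1}^n w_i\sum_{j\le \ell}\bigl(1-|\delta^{-1}Z_i-j|\bigr)^+,\qquad \ell\in\mathbb Z .
$$
We attach $S_\ell$ to the midpoint $(\ell+\frac12)\delta$ and interpolate:
$$
\tilde F_n\bigl((\ell+\tfrac12+\omega)\delta\bigr)=(1-\omega)S_\ell+\omega S_{\ell+1},\qquad 0\le\omega<1. \tag{2.1}
$$
This defines a continuous CDF.

**Lemma 1.** *For each $y$ there is a random variable $V_y$, whose law depends only on $y$ and $\delta$, such that*
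$$
\tilde F_n(y)=\sum_{i=1}^n w_i\,b_y(Z_i),\qquad b_y(z)=P(V_y\ge z).
$$
*It satisfies $EV_y=y$ and $|V_y-y|\le 2\delta$, and it has a density bounded by $1/\delta$.*

## 3. Binned Conditional Quantiles

### 3.1. The target

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, with $Y\in\{0,1,2,\ldots\}$. As in Section 4.1 of DY, put $Z_i=Y_i+e_i$, where the $e_i$ are uniform on $[0,1)$ and independent of each other and of the data.

Write $p(t,j)$ for the joint mass function of $(X,Y)$, or for the joint density when $X$ is continuous, and let $p(t)=\sum_j p(t,j)$. Fix $x$ with $p(x)>0$, and set
$$
p_j=\frac{p(x,j)}{p(x)},\qquad P_j=\sum_{i\le j}p_i,\qquad P_{-1}=0 .
$$
Like DY, we assume that $\{j:p_j>0\}$ consists of consecutive integers. The conditional CDF $F$ of $Z_1$ given $X_1=x$ has slope $p_j$ on $(j,j+1)$.

Fix $\alpha\in(0,1)$, and let $k$ satisfy $P_{k-1}<\alpha\le P_k$. The conditional $\alpha$-quantiles of $Y_1$ and $Z_1$ are, respectively,
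$$
\theta=k,\qquad \theta^c=k+\frac{\alpha-P_{k-1}}{p_k}\in(k,k+1].
$$
If $\alpha=P_k$, we say that $\alpha$ is at a plateau. In that case $\theta^c=k+1$ and $p_{k+1}>0$. Put $\Delta=p_{k+1}-p_k$ at a plateau and $\Delta=0$ otherwise. For all $u$ near $\theta^c$,
$$
F(u)=\alpha+p_k(u-\theta^c)+\Delta\,(u-\theta^c)^+ . \tag{3.1}
$$

### 3.2. The estimators

Given a kernel $K\ge0$ and a bandwidth $h$, let $K_i=K((x-X_i)/h)$, and use $w_i=K_i/\sum_jK_j$ in Section 2. Choose $L$ with $S_L\le\alpha<S_{L+1}$, and put $\lambda=(\alpha-S_L)/(S_{L+1}-S_L)$. The estimators of $\theta^c$ and $\theta$ are
$$
\hat\theta^c=(L+\tfrac12+\lambda)\delta,\qquad \hat\theta=\lceil\hat\theta^c-1\rceil . \tag{3.2}
$$
Thus $\tilde F_n(\hat\theta^c)=\alpha$.

The formulas printed in DY differ slightly from (3.2). They attach $S_\ell$ to $g_{\ell+s}$, where $s=1$ or $2$ according to whether the first row of their matrix represents $g_0$ or $g_1$. Their (3.5) also interchanges the two interpolation weights. Reading their rule for $L$ as the choice of the interval in which the CDF crosses $\alpha$, one obtains
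$$
\theta^*=(L+s+1-\lambda)\delta . \tag{3.3}
$$
We treat this version in Corollary 2. If $\sum_iK_i=0$, both $\hat\theta^c$ and $\theta^*$ are set to the same arbitrary constant.

## 4. Asymptotic Results

### 4.1. The printed statement

In Theorem 3 of DY the covariate is integer-valued. Their Condition A.3 is that $K$ has a bounded continuous third derivative. Their Condition A.4 is that $h=o(n^{-1/5})$ and $\delta=O((nh)^{-1/4})$, with $nh\to\infty$ understood. Part (i) asserts that, off the plateaus,
$$
\sqrt{nh}\,(\hat\theta^c-\theta^c)\xrightarrow{D}
\mathcal N\Bigl(0,\ \frac{\alpha(1-\alpha)\,p(x)\int K^2}{p^2(x,k)}\Bigr). \tag{4.1}
$$
Here we write $p(x,k)$ for their $p(x,\theta^c)$, the joint density of $(X_1,Z_1)$ at $(x,\theta^c)$.

Part (ii) asserts a two-piece normal limit at a plateau, with the same normalization. Part (iii) gives degenerate and Bernoulli limits for the rounded estimator. Its Bernoulli statement is printed for $\hat\theta^c-\theta^c$, but the discussion preceding it shows that $\hat\theta-\theta$ is meant.

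**Proposition 1.** *Let $X$ be integer-valued, let $K$ be the density proportional to $\{(1-v^2)^+\}^4$, and let $\delta=1/n$. Both $h=n^{-1/4}$ and $h=n^{-1/4}/4$ satisfy the conditions of DY. If $\sqrt{nh}(\hat\theta^c-\theta^c)$ has the same limit law for both choices, that law is the point mass at zero. The same holds for $\theta^*$, and also without jittering. Hence parts* (i) *and* (ii) *of the printed theorem are false.*

The error arises when the proof in DY makes a change of variables in the covariate that requires a Lebesgue density.

### 4.2. The corrected theorem

We cover both the discrete covariate of DY's statement and the continuous covariate of their calculation. The assumptions are as follows.

**H.1** $K$ is a bounded probability density.

**H.2** $h=o(n^{-1/5})$ and $\delta\to0$.

**H.3** One of the following holds.

* **(D)** $X$ is integer-valued, $K(0)>0$, and $K(v)=O(|v|^{-5/2})$ as $|v|\to\infty$.
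* **(C)** $X$ has a bounded density, and $p(\cdot)$ and each $p(\cdot,j)$ are twice differentiable at $x$. Moreover $K$ is symmetric, $\int v^2K(v)\,dv<\infty$, and $nh\to\infty$.

The Gaussian and Epanechnikov kernels qualify in both cases. DY do not list sign, tail, or symmetry conditions on $K$. On the other hand, we do not need their A.3, nor their rate for $\delta$.

Put $\tau^2=\alpha(1-\alpha)$, and define the effective sample size by
$$
N=np(x)\quad\text{under (D)},\qquad N=\frac{nh\,p(x)}{\int K^2}\quad\text{under (C)} .
$$
Let $\Phi$ be the standard normal CDF, and let $B(q)$ be the Bernoulli law with mean $q$.

**Theorem 1.** *Under* H.1–H.3*, as $n\to\infty$, the following hold.*

(i) *If $\alpha<P_k$, then $\sqrt N(\hat\theta^c-\theta^c)\xrightarrow{D}\mathcal N(0,\tau^2/p_k^2)$.*

(ii) *If $\alpha=P_k$ and*
$$
(p_{k+1}-p_k)\,\delta\sqrt N\to0, \tag{4.2}
$$
*then*
$$
P\bigl(\sqrt N(\hat\theta^c-\theta^c)\le t\bigr)\to
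\begin{cases}\Phi(p_kt/\tau),& t\le0,\\ \Phi(p_{k+1}t/\tau),& t>0.\end{cases}
$$

(iii) *In case* (i)*, $P(\hat\theta=\theta)\to1$. In case* (ii)*, $\hat\theta-\theta\xrightarrow{D}B(1/2)$.*

(iv) *If $\alpha=P_k$ and* (4.2) *fails, then the limit in* (ii) *and the Bernoulli limit in* (iii) *both fail.*

Condition A.4 of DY does not imply (4.2), so part (iv) shows that this extra condition cannot be avoided. Under (C), the two variance parameters in (ii), on the scale $\sqrt{nh}$, are given by the formula in (4.1) with $p(x,k)$ on the left and $p(x,k+1)$ on the right. They replace the constants printed in DY's part (ii).

The printed formula (4.1) survives in two settings.

**Corollary 1.** *Let $\alpha<P_k$, and assume* H.1 *and* H.2*. Then* (4.1) *holds under* (C)*. It also holds for integer-valued $X$, with $p$ the mass function, if $K$ and $h$ are as in* (C) *and independent uniform noise on $(-\frac12,\frac12)$ is added to each $X_i$ before smoothing.*

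The next result covers the uncentered version (3.3), and explains our use of midpoints.

**Corollary 2.** *Assume* H.1–H.3.

(a) *If $\delta\sqrt N\to0$, parts* (i)–(iii) *of Theorem* 1 *hold with $\theta^*$ and $\lceil\theta^*-1\rceil$ in place of $\hat\theta^c$ and $\hat\theta$.*

(b) *Let $\alpha<P_k$, $nh\to\infty$, and $\delta=\theta^c/\lceil(nh)^{1/4}\rceil$, a binwidth that DY allow. Then $\sqrt{nh}(\theta^*-\theta^c)\to\infty$ in probability.*

## 5. Conclusions

Viewing linear binning as a local average removes the need for a separate approximation theory, and yields the normal, two-piece normal, and Bernoulli limits at once. It also shows what the tuning parameters do under H.1–H.3. For a discrete covariate, neither $h$ nor $K$ enters the limit law. With midpoint interpolation, the rate at which $\delta$ vanishes matters only at a corner of $F$. We have not considered the rank-transformed estimator of DY.

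## Appendix: Proofs

We use the Central Limit Theorem in the following form, a special case of Lindeberg's theorem. Suppose that, for each $n$, the variables $A_1,\ldots,A_n$ are independent, identically distributed, and bounded by a constant not depending on $n$. If $n\operatorname{Var}(A_1)\to\infty$, the CDF of their standardized sum converges uniformly to $\Phi$.

**Proof of Lemma 1.** Let $U$ be uniform on $[0,1]$. Then
$$
\sum_{j\le\ell}\bigl(1-|z/\delta-j|\bigr)^+=P\bigl(\delta(\ell+U)\ge z\bigr),
$$
since both sides equal $1$ for $z\le g_\ell$, equal $0$ for $z\ge g_{\ell+1}$, and are linear in between. For $y=(\ell+\frac12+\omega)\delta$, take $V_y=\delta(\ell+J+U)$, with $J\sim B(\omega)$ independent of $U$. The identity is then (2.1), and the three properties of $V_y$ are immediate. $\square$

The distribution of the covariate enters only through the next lemma. For $r=1,2$, let $a_r=K(0)^r$ under (D) and $a_r=h\int K^r$ under (C). In both cases
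$$
N=np(x)a_1^2/a_2\to\infty,\qquad a_1^2=O(a_2),\qquad na_2\to\infty .
$$

**Lemma 2.** *Under* H.1–H.3*, for $r=1,2$,*
$$
E\{K_1^r\psi(Z_1)\}=a_r\,p(x)\Bigl\{\int\psi\,dF+o(N^{-1/2})\Bigr\},
$$
*uniformly over Borel functions $\psi$ with $|\psi|\le1$ that are constant on $[k+2,\infty)$.*

**Proof.** Under (D), the event $X_1=x$ contributes exactly the main term. Off this event $|X_1-x|\ge1$, so $K_1^r=O(h^{5/2})=o(n^{-1/2})$.

Under (C), let $m(t)=\sum_jp(t,j)\int_j^{j+1}\psi(z)\,dz$, so that $m(x)=p(x)\int\psi\,dF$. The function $m$ is a linear combination of $p(\cdot),p(\cdot,0),\ldots,p(\cdot,k+1)$, with coefficients at most $2$ in absolute value. These functions are bounded and twice differentiable at $x$. Hence $|m(x+u)+m(x-u)-2m(x)|\le cu^2$ for all $u$, with $c$ independent of $\psi$. By the symmetry of $K$,
$$
E\{K_1^r\psi(Z_1)\}=h\int K^r(v)\,\frac{m(x+hv)+m(x-hv)}2\,dv=a_r\{m(x)+O(h^2)\}.
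$$
Finally, $h^2=o((nh)^{-1/2})$ by H.2. $\square$

**Proof of Theorem 1.** Fix $t$, and put
$$
y=\theta^c+t/\sqrt N,\qquad \psi=b_y-\alpha,\qquad A_i=K_i\psi(Z_i).
$$
By Lemma 1, $\tilde F_n(y)-\alpha=\sum_iA_i/\sum_iK_i$. Since $\tilde F_n$ is nondecreasing and $\tilde F_n(\hat\theta^c)=\alpha$,
$$
\Bigl\{\sum_iA_i>0\Bigr\}\subset\{\hat\theta^c\le y\}\subset\Bigl\{\sum_iA_i\ge0\Bigr\}. \tag{A1}
$$
These inclusions also hold when $\sum_iK_i=0$, for then $\sum_iA_i=0$.

As $|V_y-\theta^c|\le|t|/\sqrt N+2\delta\to0$, the function $\psi$ is constant on $[k+2,\infty)$ for large $n$, and $\psi(z)\to I(z<\theta^c)-\alpha$ for $z\ne\theta^c$. By Fubini's theorem and bounded convergence,
$$
\beta:=\int\psi\,dF=EF(V_y)-\alpha\to0,\qquad \int\psi^2\,dF\to\tau^2 .
$$
Lemma 2 therefore gives
$$
EA_1=a_1p(x)\{\beta+o(N^{-1/2})\},\qquad \operatorname{Var}(A_1)=a_2p(x)\{\tau^2+o(1)\}.
$$
The ratio of the mean of $\sum_iA_i$ to its standard deviation is thus $\{1+o(1)\}\sqrt N\beta/\tau+o(1)$. The $A_i$ are uniformly bounded and $n\operatorname{Var}(A_1)\to\infty$. Applying the Central Limit Theorem to the outer events in (A1), we get
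$$
P(\hat\theta^c\le y)=\Phi(\sqrt N\beta/\tau)+o(1). \tag{A2}
$$
This holds even if $\sqrt N\beta$ is unbounded, because $\sup_u|\Phi(cu+d)-\Phi(u)|\to0$ as $(c,d)\to(1,0)$. By (3.1) and $EV_y=y$, for large $n$,
$$
\sqrt N\beta=p_kt+\Delta\sqrt N\,E(V_y-\theta^c)^+ . \tag{A3}
$$
All four parts follow from (A2) and (A3).

(i) and (ii). Since $|V_y-y|\le2\delta$, the last term of (A3) is within $2|\Delta|\delta\sqrt N$ of $\Delta t^+$. This bound is zero in case (i) and tends to zero in case (ii). So (A2) tends to $\Phi((p_kt+\Delta t^+)/\tau)$, as claimed.

(iii). The limits just found imply that $\hat\theta^c\to\theta^c$ in probability. In case (i), $\theta^c\in(k,k+1)$, so $P(\hat\theta=k)\to1$. In case (ii), $\theta^c=k+1$, so $P(\hat\theta\in\{k,k+1\})\to1$, while $P(\hat\theta\le k)=P(\hat\theta^c\le\theta^c)\to1/2$.

(iv). Take $t=0$. Then $V_y-\theta^c$ has mean zero and density at most $1/\delta$, so
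$$
E(V_y-\theta^c)^+=\tfrac12E|V_y-\theta^c|\ge\tfrac12\int_0^{\delta/2}(1-2u/\delta)\,du=\delta/8 .
$$
If (4.2) fails, (A3) shows that $\sqrt N\beta\not\to0$. By (A2), $P(\hat\theta\le k)=P(\hat\theta^c\le\theta^c)$ does not tend to $1/2$, which rules out both limits. $\square$

**Proof of Proposition 1.** The kernel is three times continuously differentiable and has compact support. Both bandwidths are $o(n^{-1/5})$ and satisfy $nh\to\infty$ and $1/n=O((nh)^{-1/4})$.

For $h<1$ we have $K_i=K(0)I(X_i=x)$, so every version of the estimator is the same for the two bandwidths. The two normalized errors therefore differ by a factor of exactly $2$. A common limit $T$ would have the same law as $T/2$, hence as $2^{-j}T$ for every $j$. This forces $T=0$. $\square$

**Proof of Corollary 1.** Under (C), substitute $N=nh\,p(x)/\int K^2$ and $p_k=p(x,k)/p(x)$ in Theorem 1(i). For a jittered integer covariate, the marginal density is at most one, and the joint density at $(t,j)$ equals the mass $p(x,j)$ whenever $|t-x|<1/2$. So (C) holds, with the same $p(x)$, $p_j$, and $\theta^c$. $\square$

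**Proof of Corollary 2.** By (3.2) and (3.3), $\theta^*-\hat\theta^c=(s+\frac12-2\lambda)\delta$ whenever $\sum_iK_i>0$.

(a) The difference is always at most $3\delta=o(N^{-1/2})$ in absolute value, so (i) and (ii) carry over. Part (iii) was deduced from these two parts alone.

(b) Lemma 2 with $\psi=1$ and the boundedness of $K$ give $nP(K_1>0)\to\infty$, so $P(\sum_iK_i>0)\to1$. Here $\theta^c$ is a grid point and $\delta\sqrt N\to\infty$. Theorem 1(i) gives $\hat\theta^c=\theta^c+o_P(\delta)$, whence $\lambda\to1/2$ in probability by (3.2). Thus $\theta^*-\theta^c=\{s-\frac12+o_P(1)\}\delta$. The claim follows since $s\ge1$ and $\delta\sqrt{nh}\to\infty$. $\square$

## References

Chen, X., Zhang, R., Xie, M. and Yan, X. (to appear). Upper- and lower-quantile functions with an emphasis on discrete populations. *Statist. Sinica*, doi:10.5705/ss.202025.0436.

De Gooijer, J. G. and Yuan, A. (2011). Kernel-smoothed conditional quantiles of correlated bivariate discrete data. *Statist. Sinica* **21**, 1611-1638.

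Delgado, M. A. and Mora, J. (1995). Nonparametric and semiparametric estimation with discrete regressors. *Econometrica* **63**, 1477-1484.

Geraci, M. and Farcomeni, A. (2019). Mid-quantile regression for discrete responses. arXiv:1907.01945.

Gerber, H. U. (1982). On the numerical evaluation of the distribution of aggregate claims and its stop-loss premiums. *Insurance Math. Econom.* **1**, 13-18.

González-Manteiga, W., Sánchez-Sellero, C. and Wand, M. P. (1996). Accuracy of binned kernel functional approximations. *Comput. Statist. Data Anal.* **22**, 1-16.

Jones, M. C. and Lotwick, H. W. (1983). On the errors involved in computing the empirical characteristic function. *J. Statist. Comput. Simulation* **17**, 133-149.

Ma, Y., Genton, M. G. and Parzen, E. (2011). Asymptotic properties of sample quantiles of discrete distributions. *Ann. Inst. Statist. Math.* **63**, 227-243.

Machado, J. A. F. and Santos Silva, J. M. C. (2005). Quantiles for counts. *J. Amer. Statist. Assoc.* **100**, 1226-1237.

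Nagler, T. (2017). Asymptotic analysis of the jittering kernel density estimator. arXiv:1705.05431.

Rowland, M., Bellemare, M. G., Dabney, W., Munos, R. and Teh, Y. W. (2018). An analysis of categorical distributional reinforcement learning. *Proc. AISTATS 2018*; arXiv:1802.08163.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics.* Wiley, New York.
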